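# Normal approximation in total variation for sample quantiles under association

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sample quantiles of associated random variables satisfy Berry-Esseen bounds when the covariances decay fast enough. We ask whether the normal approximation holds uniformly over all Borel sets, as it does for independent observations. Under a polynomial decay of the covariances and a mild condition on ties, the answer is yes if the sequence is also strongly mixing, at any rate. Without mixing the answer is no, however fast the covariances decay. The total variation distance is nevertheless asymptotically at most a universal constant $\kappa\approx0.53$, given by the local time of the Slepian process. This constant is attained by a moving average with positive geometric coefficients, and every number in $[0,\kappa]$ occurs as a limit.

## 1 Introduction

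Random variables are called associated, following Esary et al. (1967), if any two bounded coordinatewise nondecreasing functions of finitely many of them have a nonnegative covariance. Nondecreasing functions of independent variables are associated. The class therefore contains simple processes that are not strongly mixing, such as the autoregression with Bernoulli innovations (Andrews, 1984).

Let $(X_j)_{j\in\mathbb Z}$ be a strictly stationary associated sequence of square integrable variables, with distribution function $F$ and density $f$. Fix $0<p<1$ and put $x_p=F^{-1}(p)$. The sample quantile $x_{n,p}$ is the $k$th smallest of $X_1,\dots,X_n$, where $k=\lceil np\rceil$. Writing $I(\cdot)$ for an indicator, set
$$\sigma^2=\sum_{j\in\mathbb Z}\mathrm{Cov}\big(I(X_0\le x_p),I(X_j\le x_p)\big),\qquad a_p=\frac{\sigma}{f(x_p)},\qquad Z_n=\frac{\sqrt n\,(x_{n,p}-x_p)}{a_p}.$$

This paper studies
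$$d_n=\sup_{A\ \text{Borel}}\Big|P(Z_n\in A)-\int_A\varphi(t)\,dt\Big|,$$
where $\varphi$ is the standard normal density. We find the largest possible value of $\limsup d_n$, show that all smaller values occur, and prove that $d_n\to0$ under strong mixing. The starting point is that the density of $x_{n,p}$ at $x$ equals $f(x)$ times the expected number of windows of length $n$ whose sample quantile is $X_0$, given $X_0=x$. This number is a discrete local time, and it remains random in the limit. What matters is how much the single observation $X_0$ reveals about it.

For half-lines $A$, Douge (2020) obtained the rate $O(n^{-1/2}\log^2n)$ under exponential decay of the covariances, and rates up to $O(n^{-1/3})$ under polynomial decay. A Bahadur representation is given in Douge (2022). Lahiri and Sun (2009) obtained $O(n^{-1/2})$, again for half-lines, for a class of strongly mixing sequences. For independent observations, convergence in total variation is classical (Reiss, 1989, Chapter 4), and Cardone et al. (2022) proved convergence in relative entropy. Those results use the explicit density of an order statistic. We know of no earlier result on $d_n$ under association or strong mixing.

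A local limit theorem for sums of certain associated sequences is due to Wood (1985). For the convergence of local times of random walks with independent steps, see Borodin (1982). The process that appears in our limit was introduced by Slepian (1961); see Pitman and Tang (2015) for its local times.

Section 2 states the assumptions and the results, and Section 3 contains the preliminary lemmas. The three theorems are proved in Sections 4, 5 and 6. Results quoted from the literature are collected in the Appendix.

## 2 Assumptions and main results

Put $U_j=F(X_j)$. We work under the following conditions.

**(C.1)** (i) The density $f$ is bounded. (ii) $f(x_p)>0$, and $x_p$ is a Lebesgue point of $f$ (for instance, a continuity point).

**(C.2)** $\mathrm{Cov}(X_0,X_j)=O(j^{-\beta})$ as $j\to\infty$, for some $\beta>5$.

**(C.3)** (i) $P(X_j=X_0)=0$ for $j\ne0$. (ii) As $h\to0$,
$$P\Big(\min_{0<|j|\le1/h}|U_j-U_0|\le h^{3/2}\ \Big|\ |U_0-p|\le h\Big)\to0 .$$

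Conditions (C.1) and (C.2) are weaker than the hypotheses of either theorem of Douge (2020). Condition (C.3) excludes ties and near ties. Its second part holds if the pairs $(U_0,U_j)$, $j\neq0$, have densities that are uniformly bounded near $(p,p)$, but it does not require joint densities. In fact, Lemma 2 shows that **under (C.1)(i), (C.2) and (C.3)(i), the remaining conditions hold for almost every $p$.**

Let $B$ be a two-sided standard Brownian motion with $B(0)=0$, and let
$$Y(s)=B(s)-B(s-1),\qquad 0\le s\le1,$$
be the Slepian process. Denote its local time by $L$, so that $\int_0^1I(Y(s)\in A)\,ds=\int_AL(t)\,dt$. Then $L$ is a random probability density with compact support, and $EL=\varphi$. Hence
$$\kappa:=\frac12\,E\int_{\mathbb R}|L(t)-\varphi(t)|\,dt$$
satisfies $0<\kappa<1$.

**Theorem 1.** *Under (C.1)–(C.3),*
$$\limsup_{n\to\infty}d_n\le\kappa .$$
*If in addition every $X_j$ is almost surely a function of $X_0$, then $d_n\to\kappa$.*

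**Theorem 2.** *Under (C.1)–(C.3), if $(X_j)$ is strongly mixing, then $d_n\to0$.*

Theorem 2 covers the Gaussian moving averages simulated by Douge (2020). To state the last result, let $\varphi_s$ be the $\mathcal N(0,s)$ density and put
$$L_-(t)=\int_0^1\varphi_s\big(t+B(s-1)\big)\,ds,\qquad \kappa_-=\frac12\,E\int_{\mathbb R}|L_-(t)-\varphi(t)|\,dt .$$

**Theorem 3.** *Let $(e_j)$ be independent and uniform on $\{0,1\}$. Each sequence below is stationary and associated, has uniform marginals on $[0,1]$ and exponentially decaying covariances, and satisfies (C.1)–(C.3) at the stated values of $p$.*

*(i) If $X_i=\sum_{l\le0}2^{2l-1}e_{i+l}+\sum_{l\ge1}2^{-2l}e_{i+l}$, then $d_n\to\kappa$ for every $p$.*

*(ii) If $X_i=(X_{i-1}+e_i)/2$, then $d_n\to\kappa_-$ for every $p$. Moreover $0<\kappa_-<\kappa$.*

*(iii) Let $p=1/2$. For every $\lambda\in[0,1]$ and all positive numbers $\gamma_1,\gamma_2,\dots$, there is a sequence with $\mathrm{Cov}(X_0,X_j)\le\gamma_j$ for $j\geq1$ and $d_n\to\lambda\kappa$.*

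In all these examples the Kolmogorov distance is $O(n^{-1/2}\log^2n)$, by Douge (2020). Part (iii) shows that no rate of decay of the covariances can replace mixing in Theorem 2. We do not claim that the exponent $5$ in (C.2) is optimal.

**Numerical value of $\kappa$**

We have $1-\kappa=E\int\min(L,\varphi)$. Apply Lemma A4 with the variables $x=(Y(0)+Y(1))/2$ and $y=(Y(0)-Y(1))/2$. This gives
$$1-\kappa=\frac1\pi\int_{\mathbb R}\int_0^{\varphi(t)}\iint_{\mathbb R^2}\exp\Big(-x^2-\big(\max(|x-t|,|y|)+l\big)^2\Big)\,dx\,dy\,dl\,dt .$$
Expanding in powers of $l$ yields $1-\kappa=0.6090-0.1531+0.0118+0.0021-0.0004-\cdots$, so $\kappa\approx0.53$. The proofs do not use this value.

## 3 Preliminaries

Conditions (C.1)(i) and (C.2) are in force throughout. The $U_j$ are uniform on $[0,1]$, and $X_j=F^{-1}(U_j)$ almost surely. For an arbitrary fixed $K>0$, put
$$J_n=\big[p-K\sigma n^{-1/2},\,p+K\sigma n^{-1/2}\big],\qquad P_n=P(\,\cdot\mid U_0\in J_n).$$
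Let $E_n$ be the expectation under $P_n$, and let $J_n'$ be the interval $J_n$ with $2K$ in place of $K$. Constants $C$ depend only on $p$, $K$ and the law of the sequence. The symbol $o(1)$ refers to $n\to\infty$ with the other parameters fixed.

The variables $\xi_j(u)=I(U_j\le u)$, indexed by $(j,u)$, are associated. Define
$$c_j=\sup_{u,v}\mathrm{Cov}\big(\xi_0(u),\xi_j(v)\big).$$
Let $G$ and $H$ be $[0,1]$-valued functions of finite families $(\xi_j(u))_{(j,u)\in A}$ and $(\xi_l(v))_{(l,v)\in A'}$. Lemma A1, applied to their multilinear extensions, gives
$$|\mathrm{Cov}(G,H)|\le\sum_{(j,u)\in A}\ \sum_{(l,v)\in A'}c_{j-l}.\tag{3.1}$$
Up to a constant factor, the same bound holds for bounded complex functions.

The inequality $c_j\le C\,\mathrm{Cov}(X_0,X_j)^{1/3}$ of Yu (1993) is too weak for our purpose. An optimal inequality of this kind is due to Demichev (2014). We include a short proof of the bound we need.

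**Lemma 1.** *We have $c_j=O(j^{-\beta/2}\log j)$ as $j\to\infty$.*

**Proof.** Fix $u,v\in[0,1]$ and $m\ge0$. For $a\ge0$ let $g_a(x)=\min(1,2^a(x-u)_+)$ and $h_a(y)=\min(1,2^a(v-y)_+)$, and let $g_{-1}=0$. Then
$$\Psi(x,y):=\sum_{a=0}^m(g_a-g_{a-1})(x)\,h_{m-a}(y)\le I(x>u,\ y\le v).$$
In each term the product of the two Lipschitz constants is at most $2^m$. Since $F$ is Lipschitz, Lemma A1 gives
$$E\Psi(U_0,U_j)\ge\iint_{[0,1]^2}\Psi-C(m+1)2^mj^{-\beta}.$$
On $[0,1]$ we have $\int h_{m-a}\ge v-2^{a-m}$, $\int(g_a-g_{a-1})\le2^{1-a}$ and $\int g_m\ge1-u-2^{-m}$. Hence $\iint\Psi\ge(1-u)v-3(m+1)2^{-m}$, and
$$\mathrm{Cov}(\xi_0(u),\xi_j(v))=(1-u)v-P(U_0>u,U_j\le v)\le C(m+1)\big(2^{-m}+2^mj^{-\beta}\big).$$
Take $2^m$ of order $j^{\beta/2}$. ∎

Fix $\alpha>5/2$ such that $c_j=O(|j|^{-\alpha})$. The series $\sum|j|c_j$ and $\sum c_j^{1/2}$ converge, and $p(1-p)\le\sigma^2<\infty$. For every interval $J\subset[0,1]$,
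$$\mathrm{Var}\Big(\sum_{j=1}^rI(U_j\in J)\Big)\le r\sum_{j\in\mathbb Z}\min(|J|,4c_j)\le Cr|J|^{3/5}.\tag{3.2}$$

**Lemma 2.** *(a) For an interval $J\subset[0,1]$, $0<\delta\le|J|$ and $j\ne0$,*
$$P\big(|U_j-U_0|\le\delta\mid U_0\in J\big)\le C\big(\delta+c_j^{1/2}+c_j/|J|\big).\tag{3.3}$$
*(b) Under (C.3)(ii), uniformly in $m\ge1$ and $0<\delta\le n^{-4/5}$,*
$$P_n\Big(\min_{0<|j|\le m}|U_j-U_0|\le\delta\Big)\le Cm\delta+o(1).\tag{3.4}$$
*(c) Under (C.3)(i), conditions (C.1)(ii) and (C.3)(ii) hold for almost every $p$.*

**Proof.** (a) Let $w=\min(|J|,\max(\delta,c_j^{1/2}))$, and cover $J$ by at most $2|J|/w$ intervals of length $w$. By (3.1), the probability that $U_0$ lies in a given one of them and $U_j$ lies in the concentric interval of length $3w$ is at most $3w^2+4c_j$. The left side of (3.3) is thus at most $6w+8c_j/w$.

(b) Let $h=K\sigma n^{-1/2}$, so that $\delta\le h^{3/2}$ for large $n$. Use (C.3)(ii) for $|j|\le1/h$ and (3.3) for the other indices, noting that $\sum_{j>1/h}(c_j^{1/2}+c_j/h)\to0$.

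(c) The set of points that are not Lebesgue points of $f$, or at which $f$ vanishes, has probability zero under $F$. This gives (C.1)(ii) for almost every $p$.

Let $A_r$ be the event that $|U_j-U_0|\le r^{-1}|j|^{-5/4}$ for some $j\ne0$. By (C.3)(i), (3.3) with $J=[0,1]$, and dominated convergence, $P(A_r)\to0$. So $\pi_r(u)=P(A_r\mid U_0=u)$ decreases to $0$ almost everywhere. When $h\le r^{-4}$, the event in (C.3)(ii) is contained in $A_r$. Therefore (C.3)(ii) holds at every common Lebesgue point $p$ of the $\pi_r$ at which $\pi_r(p)\to0$. ∎

In the next three lemmas, $p/2\le u\le(1+p)/2$ and $\xi_j=\xi_j(u)$.

**Lemma 3.** *Let $S=\sum_{j\in A}\xi_j$, where $A$ consists of $r$ consecutive integers. Let $\mathcal G=\sigma(\xi_l,\ l\in A')$, where $A'$ is finite and disjoint from $A$. Then*
$$E\max_yP(S=y\mid\mathcal G)\le Cr^{-1/2}.$$

**Proof.** Let $y^*$ be a $\mathcal G$-measurable maximizer, and put $G_j=I(S-\xi_j\ge y^*)$ for $j\in A$. The variable $G_j+\sum_{l\in A'}\xi_l$ is a nondecreasing function of all the indicators. Hence $\mathrm{Cov}(\xi_j,G_j)\ge-\sum_{l\in A'}c_{j-l}$. Also
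$$I(S\ge y^*)=G_j+\xi_jI(S=y^*).$$
Multiply by $\xi_j-u$, take expectations and sum over $j\in A$. This gives
$$E|S-ru|\ge(1-u)E\big[S\,I(S=y^*)\big]-\sum_{j\in\mathbb Z}|j|c_j .$$
Thus $ru(1-u)P(S=y^*)\le2E|S-ru|+C\le C\sqrt r$, by (3.2). ∎

Let $\mu_r$ be the probability mass function of $S_r(u)=\sum_{j=1}^r\xi_j(u)$, and put
$$\omega_r(u,z)=\sum_{y\in\mathbb Z}|\mu_r(y+z)-\mu_r(y)|,\qquad z\in\mathbb Z.$$
The next lemma reduces large shifts to the shift by one. Its proof uses a discrete form of the zero bias transformation of Goldstein and Reinert (1997). For related arguments, see Röllin (2008) and Goldstein and Wiroonsri (2018).

**Lemma 4.** *For each $m\ge1$ there is a constant $C_m$ such that, for all $r$, $u$ and $z$,*
$$\omega_r(u,z)\le C|z|r^{-1/2}+C\sum_{j>m}c_j+C_m\big(r^{-1/2}+\omega_r(u,1)\big).$$

**Proof.** Write $S=S_r(u)$ and $v=\mathrm{Var}\,S\ge ru(1-u)$. The function $\nu(y)=\mathrm{Cov}(S,I(S\ge y))/v$ is a probability mass function, and
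$$\sum_y|\nu(y+1)-\nu(y)|=E|S-ru|/v\le Cr^{-1/2}.$$
It therefore suffices to bound $\|\nu-\mu_r\|_1$ by the last two terms of the statement.

Let $\tau_j$ be the sum of the $\xi_l$ with $1\le l\le r$ and $|l-j|\le m$. Let $V_a=\sum_{j=1}^r(\xi_j-u)I(\tau_j>a)$. Then
$$v\,\nu(y)=\sum_{j=1}^r\mathrm{Cov}\big(\xi_j,I(S-\tau_j\ge y)\big)+\sum_{a=0}^{2m}E\big[V_aI(S=y+a)\big].$$
The covariances in the first sum are nonnegative by association. Their total over $j$ and $y$ is $\sum_j\mathrm{Cov}(\xi_j,S-\tau_j)\le2r\sum_{j>m}c_j$. In the second sum, $|EV_a|\le r$, and $\mathrm{Var}\,V_a\le C_mr$ by (3.1). With $v'=\sum_aEV_a$, it follows that
$$\|v\nu-v'\mu_r\|_1\le2r\sum_{j>m}c_j+C_m\sqrt r+C_m\,r\,\omega_r(u,1).$$
Both $\nu$ and $\mu_r$ have mass one, so $|v-v'|$ satisfies the same bound. Dividing by $v$ finishes the proof. ∎

It remains to rule out periodicity of $S_r(u)$. We do so on average over $u$, by finding a Poisson component in the increments of $u\mapsto S_r(u)$. This is in the spirit of the extraction of a Bernoulli part (McDonald, 1979).

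**Lemma 5.** *Under (C.3)(ii), for each $0<\delta<1$,*
$$\max_{\delta n\le r\le n}\ \frac1{|J_n|}\int_{J_n}\omega_r(u,1)\,du\to0 .$$

**Proof.** Put $R=\lceil\log^2n\rceil$, $w=R/n$, $b=\lfloor n^{3/4}\rfloor$ and $b'=\lfloor n^{1/2}\rfloor$. Let
$$\chi(u)=P\Big(\min_{0<|j|\le b}|U_j-U_0|\le Rw\ \Big|\ U_0=u\Big),$$
and call $u$ *good* if $\int_{u-w}^u\chi\le w/2$. By (3.4), $\int_{J_n'}\chi=o(|J_n|)$. So the points of $J_n$ that are not good have measure $o(|J_n|)$.

For $v\in J_n'$ put $v_a=v+aw$. We shall prove that, uniformly in $v$ and $r$,
$$\frac1R\sum_{a=1}^RI(v_a\text{ is good})\,\omega_r(v_a,1)\to0.\tag{3.5}$$
Integrating (3.5) over $v\in J_n'$ then gives the lemma.

Place in $\{1,\dots,r\}$ a total of $q=\lfloor r/(b+b')\rfloor$ blocks of length $b$, separated by gaps of length $b'$. Only $O(n^{3/4})$ indices are left out. With probability $1-o(1)$, none of the corresponding $U_j$ lies in $(v,v_R]$.

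Let $Q_s\in\mathbb Z^R$ count the observations of block $s$ in the cells $(v_{a-1},v_a]$, $1\le a\le R$. Let $\mathcal E$ consist of $0$ and the unit vectors $\mathbf e_1,\dots,\mathbf e_R$. Then
$$P(Q_s\ne0)\le bRw=o(1),\qquad P(Q_s=\mathbf e_a)\ge bw/2\quad\text{if $v_a$ is good}.$$
Take independent vectors $Q_s^*$, independent of the sequence, with the law of $Q_1$ given $Q_1\in\mathcal E$. Put $Q_s'=Q_s^*$ if $Q_s\in\mathcal E$, and $Q_s'=Q_s$ otherwise.

Replace $Q_s$ by $Q_s'$, one block at a time. At step $s$, the expectation of a $[0,1]$-valued function of the $q$ vectors changes by
$$\sum_{z\in\mathcal E}E\Big[\big(P(Q_s^*=z)I(Q_s\in\mathcal E)-I(Q_s=z)\big)H_z\Big],$$
where each $H_z$ is a $[0,1]$-valued function of $(Q_t)_{t\ne s}$. The first factor is centered, so (3.1) bounds the absolute value of this sum by $CR^3(b')^{2-\alpha}$. The total variation distance between $(Q_s)_{s\le q}$ and $(Q_s')_{s\le q}$ is therefore $O(R^3n^{5/4-\alpha/2})=o(1)$.

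Given the sequence, $\sum_sQ_s'$ is a constant vector plus a sum of $q'$ independent copies of $Q_1^*$. Here $q'\ge q/2$ with probability $1-o(1)$. A Bernoulli variable and a Poisson variable with the same mean $\pi$ can be coupled to differ with probability at most $\pi^2$. Hence, with error at most $Cq(bRw)^2=o(1)$, the sum of these copies may be replaced by a vector of independent Poisson variables with means $q'P(Q_1^*=\mathbf e_a)$.

Thus the law of $(S_r(v_a)-S_r(v))_{a\le R}$ is within $o(1)$, in total variation, of a mixture of laws of walks $(\Pi_a)_{a\le R}$ with independent increments. The $a$th increment is an integer plus a Poisson variable, whose mean is at least $\delta R/5$ when $v_a$ is good.

For good $v_a$, choose $\theta_a:\mathbb Z\to[-1,1]$ such that
$$\omega_r(v_a,1)=E\psi_a(S_r(v_a)),\qquad\text{where }\psi_a(y)=\theta_a(y-1)-\theta_a(y).$$
For the other $a$, put $\psi_a=0$. A Poisson mass function with mean $\lambda$ is unimodal and bounded by $C\lambda^{-1/2}$. So for every integer $y$,
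$$\big|E[\psi_a(y+\Pi_a)\mid\Pi_1,\dots,\Pi_{a-1}]\big|\le C(\delta R)^{-1/2}.$$
By the Azuma–Hoeffding inequality, for $\eta>0$ and $n$ large,
$$P\Big(\max_{0\le y\le n}\frac1R\sum_{a=1}^R\psi_a(y+\Pi_a)>2\eta\Big)\le(n+1)e^{-\eta^2R/32}\to0 .$$
The probability on the left still tends to $0$ when $\Pi_a$ is replaced by $S_r(v_a)-S_r(v)$. Because of the maximum, we may then take $y=S_r(v)$. Since $|\psi_a|\le2$, taking expectations proves (3.5). ∎

We now introduce the moving windows. Define
$$N_i(u)=\sum_{j=i-n+1}^i\xi_j(u),\qquad T_n=\frac{\sqrt n\,(U_0-p)}\sigma,\qquad\zeta_n=\frac{\sqrt n\,(F(x_{n,p})-p)}\sigma .$$
Let $W_n$ be the polygonal process with $W_n(0)=0$ whose increment over $[(j-1)/n,j/n]$ is $(p-\xi_j(p))/(\sigma\sqrt n)$. Put
$$Y_{n,i}=W_n(i/n)-W_n(i/n-1)=\frac{np-N_i(p)}{\sigma\sqrt n}.$$

**Lemma 6.** *(a) Under $P$, $\zeta_n$ converges in law to $\mathcal N(0,1)$.*

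*(b) Under $P_n$, $(T_n,W_n)$ converges in law in $\mathbb R\times C[-1,1]$ to $(T,B)$, where $T$ is uniform on $[-K,K]$ and independent of $B$.*

*(c) For every $\eta>0$,*
$$\max_{0\le i<n}P_n\Big(\Big|\frac{N_i(U_0)-k}{\sigma\sqrt n}-(T_n-Y_{n,i})\Big|>\eta\Big)\to0 .$$

**Proof.** Under $P$, the process $W_n$ converges in law to $B$, by Lemma A2 and stationarity. Put $u_t=p+t\sigma n^{-1/2}$. For fixed $t$, (3.2) gives
$$\frac{N_i(u_t)-N_i(p)}{\sigma\sqrt n}\to t\quad\text{in probability},\tag{3.6}$$
and the law of the left side does not depend on $i$. Since $\zeta_n\le t$ if and only if $N_n(u_t)\ge k$, part (a) follows.

Deleting the terms with $|j|\le n^{2/5}$ changes $W_n$ and the left side of (3.6) by $O(n^{-1/10})$. Let $H$ be a $[0,1]$-valued function of either quantity after this deletion. For any interval $J$, (3.1) gives
$$|\mathrm{Cov}(I(U_0\in J),H)|\le C\sum_{j>n^{2/5}}c_j=o(n^{-1/2}).$$
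Both limit statements therefore remain true, uniformly in $i$, after conditioning $T_n$ to lie in a fixed nondegenerate interval. This proves (b).

The left side of (3.6) is monotone in $t$. Using a finite grid, we see that (3.6) holds under $P_n$ uniformly in $|t|\le K$. Taking $t=T_n$ proves (c). ∎

## 4 Proof of Theorem 1

Put
$$L_n=\frac\sigma{\sqrt n}\sum_{i=0}^{n-1}I\big(N_i(U_0)=k\big).$$
There are no ties, so by stationarity
$$P\big(F(x_{n,p})\in A\big)=\sum_{j=1}^nP\big(U_j\in A,\ N_n(U_j)=k\big)=\sum_{i=0}^{n-1}P\big(U_0\in A,\ N_i(U_0)=k\big).$$
Thus $\zeta_n$ has a density $g_n$, given on the range of $T_n$ by
$$g_n(t)=E[L_n\mid T_n=t].\tag{4.1}$$

For $0<\varepsilon<1$, let $\rho_\varepsilon(x)=\varepsilon^{-1}(1-|x|/\varepsilon)_+$ and
$$L_n^\varepsilon=\frac1n\sum_{i=0}^{n-1}\rho_\varepsilon(T_n-Y_{n,i}).$$
We shall establish in turn
$$\lim_{\varepsilon\to0}\limsup_{n\to\infty}P_n\big(|L_n-L_n^\varepsilon|>\eta\big)=0\quad\text{for all }\eta>0,\tag{4.2}$$
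and
$$\lim_{\varepsilon\to0}\limsup_{n\to\infty}E_n|L_n-L_n^\varepsilon|=0.\tag{4.3}$$

For $y\in\mathbb Z$, define
$$\Delta(y)=I(y=0)-\frac1{\sigma\sqrt n}\,\rho_\varepsilon\Big(\frac y{\sigma\sqrt n}\Big).$$
Then $\sum_y\Delta(y)=o(1)$, and $\|\Delta\|_1\le3$ for large $n$. Since $\rho_\varepsilon$ is bounded and Lipschitz, Lemma 6(c) gives
$$L_n-L_n^\varepsilon=\frac\sigma{\sqrt n}\sum_{i=0}^{n-1}\Delta\big(N_i(U_0)-k\big)+o_{P_n}(1).\tag{4.4}$$
We first estimate such sums at a level $u$ that is uniform on $J_n$ and independent of the sequence. The symbols $\bar P$ and $\bar E$ include the average over $u$.

**Step 1: all ranks together.** Let $m=\lfloor n/3\rfloor$. For $1\le i\le m$ write $N_i(u)=S+D_i$, where $S=\sum_{j=m-n+1}^0\xi_j(u)$. The $D_i$ involve only indices outside the range of $S$. For an interval of integers $\mathcal I\subset[1,m]$ and $\psi\in\{\Delta,|\Delta|\}$, put
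$$\psi_{\mathcal I}(y)=\sum_{i\in\mathcal I}\psi(y+D_i).$$

If $r=i-i'>0$, then $D_i-D_{i'}$ is the difference of two sums of $r$ consecutive indicators, at distance at least $2n/3$ from each other. By (3.1), its characteristic function is $|\hat\mu_r|^2+O(n^{2-\alpha})$. Lemma 3 with $A'$ empty gives $\|\mu_r\|_\infty\le C(1+r)^{-1/2}$. By Parseval's identity,
$$\begin{aligned}E\|\psi_{\mathcal I}\|_2^2&\le2|\mathcal I|\sum_{0\le r<|\mathcal I|}\|\psi*\mu_r\|_2^2+Cn^{4-\alpha}\\&\le C|\mathcal I|\sum_{0\le r<|\mathcal I|}\frac{\|\psi*\mu_r\|_1}{\sqrt{1+r}}+o(n^{3/2}).\end{aligned}\tag{4.5}$$
In particular, the left side is at most $C|\mathcal I|^{3/2}+o(n^{3/2})$.

For $\psi=\Delta$ we also have
$$\|\Delta*\mu_r\|_1\le2\max_{|z|\le\varepsilon\sigma\sqrt n}\omega_r(u,z)+o(1).$$
By Lemmas 4 and 5, the average of the right side over $u\in J_n$ is at most $C\sqrt\varepsilon+o(1)$, uniformly in $\varepsilon n\le r\le n$. The terms with $r<\varepsilon n$ contribute at most $C\sqrt\varepsilon\,n^{3/2}$ to (4.5). Hence
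$$\bar E\|\Delta_{\mathcal I}\|_2^2\le\big(C\sqrt\varepsilon+o(1)\big)n^{3/2}.$$

Let $G(y)=\max_{\mathcal I\subset[1,m]}|\Delta_{\mathcal I}(y)|$. Cut $[1,m]$ into $q=\lceil\varepsilon^{-1/5}\rceil$ intervals $\mathcal I_a$ of length at most $n/q$. Then
$$G\le\sum_a|\Delta_{\mathcal I_a}|+2\max_a\,(|\Delta|)_{\mathcal I_a}.$$
The two bounds above give
$$n^{-3/2}\,\bar E\|G\|_2^2\le C\big(q^2\sqrt\varepsilon+q^{-1/2}\big)+o(1)\le C\varepsilon^{1/10}+o(1).\tag{4.6}$$

**Step 2: the rank $k$.** For fixed $u$, let $\mathcal G$ be generated by the indicators occurring in $D_1,\dots,D_m$. The function $G$ is $\mathcal G$-measurable, so
$$P\big(G(S-k)>\eta\sqrt n\mid\mathcal G\big)\le\min\Big(1,\ \frac{\|G\|_2^2}{\eta^2n}\max_yP(S=y\mid\mathcal G)\Big).$$
Use $\min(1,x)\le\sqrt x$, the Cauchy–Schwarz inequality, Lemma 3 and (4.6). We obtain
$$\bar P\big(G(S-k)>\eta\sqrt n\big)\le C\varepsilon^{1/20}/\eta+o(1).$$
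Now put
$$M(u)=\max_{\mathcal I\subset[1,2n]}\Big|\sum_{i\in\mathcal I}\Delta\big(N_i(u)-k\big)\Big|.$$
Seven translates of $[1,m]$ cover $[1,2n]$. By stationarity, and since $K$ is arbitrary,
$$\frac1{|J_n|}\int_{J_n'}P\big(M(u)>\eta\sqrt n\big)\,du\le C\varepsilon^{1/20}/\eta+o(1).\tag{4.7}$$

**Step 3: the level $U_0$.** Let $\gamma=\varepsilon^{1/40}$. Call $j$ *isolated* if $|U_l-U_j|>\gamma/n$ whenever $0<|l-j|\le2n$. By (3.4),
$$P_n(0\text{ is not isolated})\le C\gamma+o(1).$$
Consider the isolated indices $j\in[1,n]$ such that
$$U_j\in J_n\quad\text{and}\quad\Big|\sum_{i=j}^{j+n-1}\Delta\big(N_i(U_j)-k\big)\Big|>\eta\sqrt n .$$
The corresponding intervals $[U_j,U_j+\gamma/n)$ are disjoint and contained in $J_n'$. On each of them $M$ is constant and exceeds $\eta\sqrt n$. The number of these indices is therefore at most
$$\frac n\gamma\int_{J_n'}I\big(M(u)>\eta\sqrt n\big)\,du .$$
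Take expectations and divide by $n|J_n|$. By stationarity and (4.7),
$$P_n\Big(\Big|\sum_{i=0}^{n-1}\Delta\big(N_i(U_0)-k\big)\Big|>\eta\sqrt n\Big)\le C(1+\eta^{-1})\,\varepsilon^{1/40}+o(1).$$
Together with (4.4), this proves (4.2).

**Step 4: convergence in mean.** The variable $L_n^\varepsilon$ is bounded by $1/\varepsilon$. By Lemma 6(b), under $P_n$,
$$(T_n,L_n^\varepsilon)\to\big(T,(\rho_\varepsilon*L)(T)\big)\quad\text{in law}.\tag{4.8}$$
Moreover $E\|\rho_\varepsilon*L-L\|_1\to0$ as $\varepsilon\to0$. By (4.1) and Lemma 6(a),
$$E_nL_n=\frac{P(|\zeta_n|\le K)}{2K}\to E\varphi(T)=EL(T).$$
So $E_n(L_n-L_n^\varepsilon)\to0$ as $n\to\infty$ and then $\varepsilon\to0$. Since $L_n\ge0$, for every $x>0$ we have
$$|L_n-L_n^\varepsilon|\le(L_n-L_n^\varepsilon)+2\min\big(|L_n-L_n^\varepsilon|,x\big)+2(L_n^\varepsilon-x)_+ .$$
By (4.2) and (4.8), the iterated upper limit of $E_n|L_n-L_n^\varepsilon|$ is at most $2E(L(T)-x)_+$. Letting $x\to\infty$ proves (4.3).

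**Step 5: conclusion.** The function
$$\Gamma_n(t)=\frac{\sqrt n}\sigma\Big(F\big(x_p+ta_pn^{-1/2}\big)-p\Big)$$
is nondecreasing and Lipschitz, and $P(Z_n\le t)=P(\zeta_n\le\Gamma_n(t))$. So $Z_n$ has density $g_n(\Gamma_n)\Gamma_n'$. By (C.1)(ii), $\Gamma_n'\to1$ locally in $L^1$. Hence $\varphi(\Gamma_n)\Gamma_n'$, whose integral is at most one, tends to $\varphi$ in $L^1(\mathbb R)$. A change of variables now gives
$$d_n=\frac12\int_{\mathbb R}|g_n-\varphi|+o(1).$$
By Lemma 6(a), the set $\{|t|>K\}$ contributes at most $\int_{|t|>K}\varphi+o(1)$. On $[-K,K]$ we use (4.1) and (4.3). The result is
$$\lim_{K\to\infty}\limsup_{\varepsilon\to0}\limsup_{n\to\infty}\Big|\,d_n-K\,E_n\big|E_n[L_n^\varepsilon\mid U_0]-\varphi(T_n)\big|\,\Big|=0.\tag{4.9}$$
By Jensen's inequality and (4.8),
$$K\,E_n\big|E_n[L_n^\varepsilon\mid U_0]-\varphi(T_n)\big|\le K\,E_n\big|L_n^\varepsilon-\varphi(T_n)\big|\to\frac12E\int_{-K}^K|\rho_\varepsilon*L-\varphi| .$$
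The last expression tends to $\kappa$ as $\varepsilon\to0$ and $K\to\infty$. If $X_0$ determines the sequence, then $L_n^\varepsilon$ is a function of $U_0$ and the inequality is an equality. Theorem 1 is proved. ∎

## 5 Proof of Theorem 2

In view of (4.9), it is enough to show that, for fixed $K$ and $\varepsilon$,
$$E_n\big|E_n[L_n^\varepsilon\mid U_0]-(\rho_\varepsilon*\varphi)(T_n)\big|\to0.$$
The Fourier transform of $\rho_\varepsilon$ is integrable. By Fourier inversion and dominated convergence, it suffices to prove that
$$E_n\Big[h_n(U_0)\big(e^{-\mathrm i\theta Y_{n,\lfloor ns\rfloor}}-e^{-\theta^2/2}\big)\Big]\to0\tag{5.1}$$
for all $\theta\in\mathbb R$ and $0<s<1$, and all complex measurable functions $h_n$ with $|h_n|\le1$ that vanish outside $J_n$.

Conditioning on the rare event $\{U_0\in J_n\}$ would require a mixing rate. We avoid this by averaging over many indices. Let $m=\lfloor n^{3/4}\rfloor$ and
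$$H=\frac1{m|J_n|}\sum_{j=1}^mh_n(U_j).$$
Then $EH=E_nh_n(U_0)$, and (3.2) gives $E|H|^2\le1+Cm^{-1}|J_n|^{-7/5}\le C$.

For $0<\delta<\min(s,1-s)$, put
$$G^-=e^{-\mathrm i\theta(W_n(-\delta)-W_n(s-1))},\qquad G^+=e^{-\mathrm i\theta(W_n(s)-W_n(\delta))}.$$
The variables $G^-$, $H$ and $G^+$ depend on three successive sets of indices, separated by at least $\delta n/2$ for large $n$. Two applications of Lemma A3, followed by Lemma A2, give
$$E[G^-HG^+]=EG^-\,EH\,EG^++o(1)=e^{-(1-2\delta)\theta^2/2}\,E_nh_n(U_0)+o(1).\tag{5.2}$$

On the other hand, stationarity gives
$$E[G^-HG^+]=\frac1m\sum_{j=1}^mE_n\big[h_n(U_0)G_j^-G_j^+\big],$$
where $G_j^\pm$ is $G^\pm$ with the arguments of $W_n$ decreased by $j/n$. Since $m/n\to0$, Lemma 6(b) yields
$$\Big|E[G^-HG^+]-E_n\big[h_n(U_0)e^{-\mathrm i\theta Y_{n,\lfloor ns\rfloor}}\big]\Big|\le|\theta|\,E|B(\delta)-B(-\delta)|+o(1).\tag{5.3}$$
Combining (5.2) and (5.3) and letting $\delta\to0$ gives (5.1). Theorem 2 is proved. ∎

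## 6 Proof of Theorem 3

**The conditions in (i) and (ii).** In both cases $X_i=\sum_la_le_{i+l}$, where the nonzero $a_l$ run through $2^{-1},2^{-2},\dots$, each once. So $X_i=U_i$ is uniform, the sequence is associated, and the covariances decay exponentially. By Lemma 1, $c_j$ decays faster than any power.

Let $j>0$ and $l\le0$. The coefficient of $e_l$ in $X_0-X_j$ is $(1-\vartheta^j)a_l$, with $\vartheta=1/4$ in case (i) and $\vartheta=1/2$ in case (ii). Take a finite set $A$ of nonpositive indices and fix all bits outside $A$. The $2^{|A|}$ equally likely values of $X_0-X_j$ are then separated by at least $\frac12\min_{l\in A}a_l$. Letting $|A|\to\infty$ proves (C.3)(i).

For (C.3)(ii), choose $d$ with $2^{-d}\le h<2^{1-d}$, and take
$$A=\{l\le0:\ 5h^{3/2}\le a_l<2^{-d}\}.$$
Then $2^{-|A|}\le Ch^{1/4}$, and the first $d$ binary digits of $X_0$ do not involve $A$. At most nine dyadic intervals of length $2^{-d}$ cover $[p-2h,p+2h]$. Hence, for $j>0$,
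$$P\big(|X_0-p|\le2h,\ |X_j-X_0|\le h^{3/2}\big)\le Ch^{5/4}.$$
By stationarity, it follows that for every $j\ne0$,
$$P\big(|X_j-X_0|\le h^{3/2}\ \big|\ |X_0-p|\le h\big)\le Ch^{1/4}.$$
Use this bound for $|j|\le h^{-1/8}$ and (3.3) for $h^{-1/8}<|j|\le1/h$. The sum tends to $0$, which proves (C.3)(ii).

**The limit in (i).** The binary digits of $X_0$ are $e_0,e_1,e_{-1},e_2,\dots$. So $X_0$ determines the sequence, and Theorem 1 applies.

**The limit in (ii).** Here $X_0$ determines $X_j$ for $j\le0$, and hence $W_n$ on $[-1,0]$. For $j\ge1$, the variables $X_j'=X_j-2^{-j}X_0$ are jointly independent of $X_0$, and
$$|\xi_j(p)-I(X_j'\le p)|\le I(p-2^{-j}<X_j'\le p).$$
The right side has mean at most $2^{-j}$. Consequently, for $s>0$, the conditional law of $W_n(s)$ given $X_0$ tends to $\mathcal N(0,s)$, uniformly in the value of $X_0$. Therefore
$$E_n[L_n^\varepsilon\mid U_0]=\int_0^1(\rho_\varepsilon*\varphi_s)\big(T_n+W_n(s-1)\big)\,ds+o(1).$$
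By Lemma 6(b), this converges in law, jointly with $T_n$, to $(\rho_\varepsilon*L_-)(T)$. Now (4.9) gives $d_n\to\kappa_-$.

The probability density $L_-$ has mean $-\int_{-1}^0B(s)\,ds$, which is almost surely nonzero. So $\kappa_->0$. Also, $L_-$ is the conditional expectation of $L$ given $(B(s))_{s\le0}$, so $\kappa_-\le\kappa$ by Jensen's inequality.

Equality would force $L(t)-\varphi(t)$ to have a conditionally constant sign for almost every $t$. Given $(B(s))_{s\le0}$, the process $Y$ stays away from any given $t\ne Y(0)$ with positive probability, so this sign would be nonpositive. Then $L\le\varphi$, and so $L=\varphi$, which is impossible. Hence $\kappa_-<\kappa$.

**Part (iii).** We may assume that $\gamma_j\le2^{-j}$. The points $\frac12\pm\frac1m$, $m\ge2$, cut $[0,1]\setminus\{1/2\}$ into intervals. In each of them, mark an open subinterval of relative length $\lambda$.

Let $(V_i)$ be independent and uniform on $[0,1]$, and let $(r_l)_{l\ne0}$ be distinct positive even integers. Define $\Theta_i\in[0,1]$ by its binary digits. The digit in position $r_l$ is $I(V_{i+l}>1/2)$. All remaining digits of all the $\Theta_i$ are further independent fair bits. Then $\Theta_i$ is uniform and independent of $V_i$. Put
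$$X_i=\begin{cases}a+(a'-a)\Theta_i&\text{if $V_i$ lies in a marked interval $(a,a')$},\\ V_i&\text{otherwise.}\end{cases}$$

The $X_i$ are uniform. They are nondecreasing functions of independent variables, so they are associated. For $j\geq1$, setting to zero the digits in the positions $r_l$ with $|l|\ge j/2$ makes $X_0$ and $X_j$ independent. Hence
$$\mathrm{Cov}(X_0,X_j)\le2\sum_{|l|\ge j/2}2^{-r_l}\le\gamma_j,$$
provided the $r_l$ are chosen large enough.

The odd digits ensure that $P(\Theta_j=\Theta_0)=0$ for $j\neq0$, which gives (C.3)(i). If $|X_j-1/2|\le2h$, then $|X_j-V_j|\le Ch^2$. By independence of the $V_j$, the probability in (C.3)(ii) is therefore $O(h^{1/2})$.

Almost surely $\xi_j(1/2)=I(V_j\le1/2)$. If $X_0$ lies in a marked interval, it determines $\Theta_0$ and thus all the $\xi_j(1/2)$. In that case
$$E_n[L_n^\varepsilon\mid U_0]=L_n^\varepsilon .$$
Otherwise the $\xi_j(1/2)$, $j\ne0$, are independent fair bits given $X_0$, and
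$$E_n[L_n^\varepsilon\mid U_0]=(\rho_\varepsilon*\varphi)(T_n)+o(1).$$

The events $\{X_0\in J_n\}$ and $\{V_0\in J_n\}$ differ by an event of probability $O(1/n)$, and on either of them $|X_0-V_0|=O(1/n)$. Whether $X_0$ is marked depends only on $V_0$, and $V_0$ enters $W_n$ through a single increment. So under $P_n$, the event that $X_0$ is marked has limiting probability $\lambda$ and is asymptotically independent of $(T_n,W_n)$. It follows that
$$K\,E_n\big|E_n[L_n^\varepsilon\mid U_0]-\varphi(T_n)\big|\to\frac\lambda2E\int_{-K}^K|\rho_\varepsilon*L-\varphi|+\frac{1-\lambda}2\int_{-K}^K|\rho_\varepsilon*\varphi-\varphi| .$$
By (4.9), $d_n\to\lambda\kappa$. Theorem 3 is proved. ∎

## A Appendix

**Lemma A1** (Bulinski and Shashkin, 2007, Theorem 1.5.3). *Let $(\eta_i)$ be associated and square integrable, and let $A$, $A'$ be finite sets of indices. If $g$ and $h$ have coordinatewise Lipschitz constants $\mathrm{Lip}_i(g)$ and $\mathrm{Lip}_j(h)$, then*
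$$\big|\mathrm{Cov}\big(g((\eta_i)_{i\in A}),h((\eta_j)_{j\in A'})\big)\big|\le\sum_{i\in A}\sum_{j\in A'}\mathrm{Lip}_i(g)\,\mathrm{Lip}_j(h)\,\mathrm{Cov}(\eta_i,\eta_j).$$

**Lemma A2** (Newman and Wright, 1981). *Let $(\eta_i)$ be strictly stationary, centered and associated, with $0<v^2=\sum_{j\in\mathbb Z}\mathrm{Cov}(\eta_0,\eta_j)<\infty$. Then its polygonal partial sum process, normalized by $v\sqrt n$, converges in law in $C[0,1]$ to standard Brownian motion.*

**Lemma A3** (Davydov, 1968). *Let $\mathcal A$ and $\mathcal A'$ be $\sigma$-fields, and let $a$ be the supremum of $|P(A\cap A')-P(A)P(A')|$ over $A\in\mathcal A$ and $A'\in\mathcal A'$. If $G$ is $\mathcal A$-measurable and $H$ is $\mathcal A'$-measurable, then $|\mathrm{Cov}(G,H)|\le Ca^{1/2}\|G\|_\infty\|H\|_2$, with an absolute constant $C$.*

**Lemma A4** (Slepian, 1961; Pitman and Tang, 2015, Section 4.2; Borodin and Salminen, 2002). *The variables $Y(0)$ and $Y(1)$ are independent and standard normal. Given their values $a$ and $b$, the process $Y/\sqrt2$ is a Brownian bridge from $a/\sqrt2$ to $b/\sqrt2$. In particular $Y$ has a continuous local time, and for $l\ge0$,*
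$$P\big(L(t)>l\mid Y(0)=a,\,Y(1)=b\big)=\exp\Big(-\tfrac14\big[(|a-t|+|b-t|+2l)^2-(a-b)^2\big]\Big).$$
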